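\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{Pure Cascade Realizability of Linear Quantum Stochastic Systems Is NP-Hard, and So Is Approximating the Smallest Stage Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nurdin, Grivopoulos and Petersen showed that the transfer function of a generic linear quantum stochastic system with $n$ modes is realized by a cascade of $n$ one-mode systems. This paper proves that, unless ${\rm P}={\rm NP}$, their generic condition cannot be replaced by an exact one that is checkable in polynomial time, even for stable systems with one field and real poles. Relaxing the cascade does not remove the difficulty. For such systems and any fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish those with a pure $n$-mode cascade from those for which every cascade, with stages of at most $w$ modes and $e$ extra modes, has $w+2e>n^{1-\varepsilon}$. With $2n$ fields and complex poles the bound becomes $n/21$, which is optimal up to the constant. Hardness also occurs inside the generic set. For stable systems with $2n$ fields and simple poles, for which every ordering of the pole pairs yields a pure cascade, it is NP-hard to tell whether some stable pure cascade has polynomially bounded couplings or all of them have exponentially large ones. The main tool for one field is an explicit family of $2\times2$ matrix polynomials whose factorizations encode partitions of integers.
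\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear quantum stochastic systems model harmonic oscillators, or modes, that interact linearly with each other and with travelling bosonic fields \cite{JNP08,NJD09}. They are described by matrices $(A,B,C,D)$ that obey physical realizability constraints. When such a system is designed as a coherent controller or an optical filter, the design specifies a transfer function, and a network of devices with that transfer function has to be found. The simplest network is a pure cascade, in which the fields visit one-mode devices in turn.

Every completely passive system has a pure cascade realization \cite{Nurd10,Pet11}. Nurdin, Grivopoulos and Petersen \cite{NGP16} extended this to systems with a generic matrix $A$. Their construction takes an ordered real Jordan basis of $A$ and succeeds if certain nested skew-symmetric Gram matrices are nonsingular. They exhibit matrices for which it fails, and an amplifier for which one ordering succeeds while another does not. The later Krein space version \cite{GNP16} likewise needs an assumption at each step, and work on identification of single-field systems \cite{LG17} assumes that a cascade exists. This leaves three natural improvements to be sought: an efficient exact test, a method that keeps the stages small when a pure cascade does not exist, and a rule for choosing a good ordering when many are available.

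The contribution of this paper is to show that all three are NP-hard, for stable $n$-mode systems given by rational matrices. Let $w$ be the largest number of modes in a stage of a cascade realization, and let $n+e$ be its total number of modes.
\begin{enumerate}
\item For one field and negative integer poles, it is NP-hard to distinguish systems that allow $w=1$, $e=0$ from systems that force $w+2e>n^{1-\varepsilon}$ (Theorem \ref{thm:one-field}).
\item For $2n$ fields and complex poles, the same holds with $w+2e>n/21$ (Theorem \ref{thm:linear}). The system itself is a cascade with $w=n$ and $e=0$, so only the constant can be improved.
\item For $2n$ fields and simple poles, deciding whether a stable pure cascade exists is still NP-hard. Even when every ordering of the pole pairs succeeds, it is NP-hard to tell whether the weakest achievable coupling to the fields is polynomial or exponential in $n$ (Theorem \ref{thm:generic}).
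\end{enumerate}

Several earlier results are close to ours. Alpay and Gohberg \cite{AG88} related minimal $J$-unitary factorizations to nondegenerate invariant subspaces. Scharler and Schr\"ocker \cite{SS21} gave a complete algorithm for splitting real $2\times2$ matrix polynomials, or split quaternion polynomials, into linear factors. It searches over ordered lists of quadratic factors of the determinant. They also showed that a suitable scalar multiple always splits. Theorem \ref{thm:poly} below shows that this problem is NP-hard, even if factors and scalar multipliers of large degree are tolerated. Bart and Kroon \cite{BK96} connected the factorization of companion based rational matrix functions with two-machine flow shop scheduling, which is solvable in polynomial time. More recently, hardness has been proved for minimal positive realization \cite{Liu26}, and for finding a row order of least growth in Gaussian elimination \cite{SU26}. In the latter problem an order with polynomial growth always exists, in contrast with the simultaneous row and column orders that arise here. We know of no earlier complexity lower bound for cascade realization of quantum systems or for the symplectic Schur decomposition of \cite{NGP16}.

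Section \ref{sec:prelim} fixes notation and collects the realization theory that is needed. Section \ref{sec:poly} constructs the matrix polynomials, and Section \ref{sec:one} converts them into systems with one field. Section \ref{sec:many} treats systems with many fields, with one proof placed in the appendix. Section \ref{sec:conclu} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
We write $\imath=\sqrt{-1}$, $\J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $\J_n=I_n\otimes\J$. On $\R^{2n}$, for any $n$, put $\omega(x,y)=x^\top\J_ny$. For a subspace $\cV$, let $\nu(\cV)$ be the nullity of $\omega$ restricted to $\cV$. Enlarging $\cV$ by one dimension changes $\nu(\cV)$ by $\pm1$. The norm $\|\cdot\|$ is the spectral norm, so $\|S^{-1}\|=\|S\|$ when $S$ is symplectic. The principal submatrix of $M$ on an index set $X$ is $M[X]$, and $\one$ is a column of ones. A matrix is \emph{nonderogatory} if it has one Jordan block for each eigenvalue. A matrix polynomial $P$ is \emph{monic} if its leading coefficient is $I$, and \emph{primitive} if $P(t)\neq0$ for all $t\in\mathbb{C}$.

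Rational data are encoded in binary. To say that it is NP-hard to distinguish (a) from (b) means that a deterministic polynomial time map sends the positive instances of an NP-complete problem to case (a) and the negative ones to case (b).

\subsection{The class of linear quantum stochastic systems}
A system $G=(A,B,C,D)$ with $n$ modes and $m$ fields has real matrices $A\in\R^{2n\times2n}$ and $D\in\R^{2m\times2m}$, with $B$ and $C$ of matching sizes. They are always required to satisfy the physical realizability constraints \cite{JNP08,NGP16}
\begin{equation}
A\J_n+\J_nA^\top+B\J_mB^\top=0,\quad \J_nC^\top+B\J_mD^\top=0,\quad D\J_mD^\top=\J_m. \label{eq:pr}
\end{equation}
Direct substitution gives
\begin{equation}
C=D\J_mB^\top\J_n,\qquad A^\top\J_n+\J_nA+C^\top\J_mC=0. \label{eq:dual}
\end{equation}
The transfer function is $\Xi_G(s)=C(sI-A)^{-1}B+D$. The system is \emph{stable} if $A$ is Hurwitz. In that case
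\[
\J_n=\int_0^\infty e^{At}B\J_mB^\top e^{A^\top t}\,dt=\int_0^\infty e^{A^\top t}C^\top\J_mCe^{At}\,dt .
\]
As $\J_n$ is invertible, a stable system is controllable and observable; see also \cite{GZ15}.

\subsection{Realization theory}
The system to be realized will always be stable with $D=I$. The stages of a realization are not subject to either restriction.

\begin{definition}
Let $G$ have $n$ modes and $m$ fields. A cascade realization of $\Xi_G$ is a list of systems $G_1,\ldots,G_r$, each with $m$ fields, such that $\Xi_G=\Xi_{G_r}\cdots\Xi_{G_1}$. It has type $(w,e)$ if its largest stage has $w$ modes and its stages have $n+e$ modes in total. It is pure if $w=1$. The least value of $w+2e$ over all cascade realizations is denoted by $\kappa(G)$.
\end{definition}

The stages combine into one system $(\hat A,\hat B,\hat C,I)$, which satisfies (\ref{eq:pr}) and has $\hat A$ lower block triangular. Since $G$ is minimal, $e\geq0$, and $e=0$ holds exactly when the cascade is stable. Hence $1\leq\kappa(G)\leq n$, and $\kappa(G)=1$ means that a stable pure cascade exists.

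We use the following result of \cite[Theorem 4]{Nurd10}: a system with $D=I$ whose $A$ matrix is lower $2\times2$ block triangular is a cascade of one-mode systems. Following \cite{NGP16}, $A$ has a \emph{symplectic Schur decomposition} if $SAS^{-1}$ has this triangular form for some symplectic $S$. The next lemma is a quantitative form of the invariant subspace criterion of \cite{AG88}.

\begin{lemma}
\label{lem:chain}
Let $G=(A,B,C,I)$ be stable with $n$ modes.
\begin{description}
\item[(i)] There is a maximal chain of real $A$-invariant subspaces whose members all satisfy $\nu(\cV)\leq\kappa(G)$.
\item[(ii)] Every cascade realization with $e=0$ combines into $(SAS^{-1},SB,CS^{-1},I)$ for a symplectic $S$.
\item[(iii)] The following are equivalent: $\kappa(G)=1$; $A$ has a symplectic Schur decomposition; there are nested $A$-invariant subspaces of dimensions $2,4,\ldots,2n$ with $\nu=0$.
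\end{description}
\end{lemma}
\begin{proof}
Take a cascade realization of type $(w,e)$, and let $\mathcal C$ be its controllable subspace. Because $G$ is minimal, the Kalman decomposition gives a linear surjection $\pi:\mathcal C\to\R^{2n}$ with $\pi\hat B=B$, and with $\pi\hat A=A\pi$ and $\hat C=C\pi$ on $\mathcal C$. In particular, $\mathcal C$ has codimension at most $2e$. By (\ref{eq:dual}),
\[
\omega(Bu,y)=u^\top\J_m^{-1}Cy,\qquad \omega(Ax,y)=-\omega(x,Ay)-\omega(Cx,Cy),
\]
and the same identities hold for the cascade. Consider the subspace of those $x\in\mathcal C$ with $\omega(x,y)=\omega(\pi x,\pi y)$ for all $y\in\mathcal C$. By the first identity it contains the range of $\hat B$, and by the second it is $\hat A$-invariant. It is therefore all of $\mathcal C$, so $\pi$ preserves $\omega$. If $e=0$, then $S=\pi^{-1}$ proves (ii).

Let $\mathcal W_l$ be the coordinate subspace of the last $l$ stages. It is $\hat A$-invariant and $\nu(\mathcal W_l)=0$. Thus $\cV_l=\pi(\mathcal W_l\cap\mathcal C)$ is $A$-invariant and $\nu(\cV_l)\leq\nu(\mathcal W_l\cap\mathcal C)\leq2e$. These subspaces increase from $0$ to $\R^{2n}$ in steps of at most $2w$ dimensions. Every member of a maximal refinement is within $w$ dimensions of some $\cV_l$, so it has $\nu\leq w+2e$. This proves (i).

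In (iii), the first two conditions are equivalent by (ii) and \cite[Theorem 4]{Nurd10}. The last two are equivalent because a chain of the stated kind is spanned by the trailing pairs of a symplectic basis, and conversely.
\end{proof}

\begin{remark}
\label{rem:NP}
Suppose that $A$ is rational and nonderogatory, with eigenvalues in $\mathbb Z+\imath\mathbb Z$. Its real invariant subspaces are the kernels of $h(A)$, where $h$ is a monic real divisor of the characteristic polynomial. These divisors have integer coefficients of polynomial length. A chain of them certifies condition (iii), so on this class the question whether $\kappa(G)=1$ lies in NP.
\end{remark}

\section{Matrix polynomials that encode partitions}
\label{sec:poly}
The aim of this section is to build a $2\times2$ matrix polynomial whose factorizations solve a packing problem. Let $a_1,\ldots,a_k$, $b$ and $\mu\geq2$ be positive integers with $\sum_ja_j=\mu b$. A \emph{balanced partition} is a partition of $\{1,\ldots,k\}$ into $\mu$ parts, each of total weight $b$. Deciding whether one exists is NP-complete even when the numbers are written in unary, since the problem contains 3-Partition \cite{GJ79}.

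Each weight $a_j$ will correspond to a root of the determinant of multiplicity $2a_j$. A factorization uses up the roots in some order, and one further root of high multiplicity serves as a clock. At the $i$th of $\mu-1$ prescribed clock readings, each of the other roots must be either untouched or used up, and those used up must have total weight $ib$. Imposing checkpoints in this way is a familiar device in scheduling reductions \cite{GJ79}. The task here is to impose them with matrices of size two.

Let $t_0>k^2$ be a perfect square, and put
\[
z=t-t_0,\qquad g=\prod_{j=1}^k(t-j^2)^{a_j},\qquad N_i=b\max(i,\mu-i)\quad(1\leq i<\mu).
\]
For a monic divisor $f$ of $g^2$, define
\[
\Lambda_f=\diag(f,1),\qquad Z=\diag(1,z^{2b}),\qquad
U_i^f=z^{2N_i+1}I+\begin{bmatrix}g&-f\\ g^2/f&-g\end{bmatrix},
\]
and let $U_i$ denote $U_i^f$ with $f=1$. Then
\begin{equation}
\Lambda_fZ=Z\Lambda_f,\qquad \Lambda_fU_i=U_i^f\Lambda_f,\qquad \det U_i^f=z^{4N_i+2}. \label{eq:commute}
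\end{equation}
The polynomial of interest is
\begin{equation}
P=\Lambda_{g^2}\,Z\,U_{\mu-1}\,Z\cdots U_2\,Z\,U_1\,Z. \label{eq:P}
\end{equation}
Define its partial products by $W_1^-=Z$, $W_i^+=U_iW_i^-$ and $W_{i+1}^-=ZW_i^+$, so that $P=\Lambda_{g^2}W_\mu^-$. Write $\det W_i^\pm=z^{y_i^\pm}$. Then $y_i^+=y_i^-+4N_i+2$ and $\det P=g^2z^{y_\mu^-}$.

Take any chain of monic divisors $1=f_0\mid f_1\mid\cdots\mid f_\mu=g^2$ with $\deg f_i=2ib$. Such chains exist because $g$ splits into linear factors. With $Z_i=\diag(f_i/f_{i-1},z^{2b})$, the relations (\ref{eq:commute}) give
\begin{equation}
P=Z_\mu\,U_{\mu-1}^{f_{\mu-1}}\,Z_{\mu-1}\cdots U_1^{f_1}\,Z_1. \label{eq:regroup}
\end{equation}
Every factor here is monic, since $g$, $f_i$ and $g^2/f_i$ have degree at most $2N_i$. Thus $P$ is monic, of degree
\begin{equation}
n=2\mu b+\sum_{i=1}^{\mu-1}(2N_i+1)\leq2\mu^2b. \label{eq:n}
\end{equation}
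The partial products of (\ref{eq:regroup}) are the matrices $\Lambda_{f_i}W_i^\pm$, which are therefore monic of degree $y_i^\pm/2+ib$. Consequently,
\begin{equation}
\text{the two rows of $W_i^\pm$ have degrees $y_i^\pm/2-ib$ and $y_i^\pm/2+ib$.} \label{eq:rows}
\end{equation}
Moreover, $P$ is primitive. At $t_0$ its $(1,1)$ entry is $g(t_0)^{\mu+1}\neq0$. At any other point its second row is a row of the invertible matrix $W_\mu^-$.

We first show that a balanced partition produces a factorization. The following lemma splits the factors $U_i^f$ when $f$ is a square. Factors of this shape are well known in $J$-unitary factorization theory; see, e.g., \cite{ADL04}.

\begin{lemma}
\label{lem:wronski}
Let $\alpha,\beta\in\mathbb Q[t]$ be coprime and nonconstant, let $N$ be the larger of their degrees, and put $u=(\alpha,\beta)^\top$. For $1\leq l\leq N$, let $H_l$ be the Wronskian of the $2l$ polynomials $t^j\alpha$, $t^j\beta$, $0\leq j<l$. Then no $H_l$ is the zero polynomial. If none of them vanishes at $t_0$, then $z^{2N+1}I-uu^\top\J$ is a product of $2N+1$ monic linear factors over $\mathbb Q$.
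\end{lemma}
\begin{proof}
By coprimality, $p_1\alpha+p_2\beta=0$ with $\deg p_1,\deg p_2<N$ forces $p_1=p_2=0$. The listed polynomials are thus linearly independent, and $H_l\neq0$.

If $H_l(t_0)\neq0$, then $v\mapsto vu \bmod z^{2l}$ maps the row vectors of degree less than $l$ bijectively onto $\mathbb Q[t]/(z^{2l})$. Hence there is a unique monic $R_l$ of degree $l$ with $R_lu\equiv0\bmod z^{2l}$. The remainder of $R_{l+1}$ on right division by $R_l$ has degree less than $l$ and annihilates $u$ modulo $z^{2l}$, so it is zero. It follows that $R=R_N$ is a product of $N$ monic linear factors. So is $\adj R$, because the matrices have size two.

As $\deg Ru\leq2N$, we have $Ru=z^{2N}c$ for a constant vector $c$. Then $(\det R)u=z^{2N}(\adj R)c$. Since $u(t_0)\neq0$ and $\det R$ is monic of degree $2N$, this gives $\det R=z^{2N}$ and $(\adj R)c=u$. The identity $\J R=(\adj R)^\top\J$ yields $c^\top\J R=u^\top\J$. Therefore
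\[
z^{2N+1}I-uu^\top\J=(\adj R)\,(zI-cc^\top\J)\,R,
\]
which is the required factorization.
\end{proof}

\begin{proposition}
\label{prop:yes}
Let $t_0=n^{4n^2}$. If a balanced partition exists, then $P$ is a product of $n$ monic linear factors over $\mathbb Q$.
\end{proposition}
\begin{proof}
Let $\alpha_i$ be the product of $(t-j^2)^{a_j}$ over the first $i$ parts, and let $\beta_i=g/\alpha_i$. Use $f_i=\alpha_i^2$ in (\ref{eq:regroup}). Each $Z_i$ splits into $2b$ diagonal linear factors. For $1\leq i<\mu$, we have $U_i^{f_i}=z^{2N_i+1}I-uu^\top\J$ with $u=(\alpha_i,\beta_i)^\top$. The entries of $u$ are coprime and their larger degree is $N_i$. By Lemma \ref{lem:wronski}, it remains to check that $t_0$ is not a root of a Wronskian.

Measure a polynomial by the sum of the absolute values of its coefficients. Since $2N_i<n$ and $k<n$, each entry of a Wronskian matrix has measure at most $(2N_i)!\,(1+k^2)^{N_i}\leq n^{2n}$. The determinant has measure at most $n!\,n^{2n^2}\leq n^{3n^2}$. A nonzero integer root of a nonzero integer polynomial divides its lowest nonzero coefficient, so $t_0$ is not a root.
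\end{proof}

The converse holds for every $t_0$ allowed in the construction, and for much coarser factorizations.

\begin{proposition}
\label{prop:no}
Let $b$ and all the $a_j$ be multiples of a positive integer $L$. Suppose that $\phi P=P_r\cdots P_1$ over $\mathbb C$, where $\phi$ is a nonzero scalar polynomial of degree $e$, and each $P_l$ is a $2\times2$ matrix polynomial of degree at most $w$ with invertible leading coefficient. If $w+2e\leq L$, then a balanced partition exists.
\end{proposition}
\begin{proof}
For a matrix polynomial $Q$, let $\cL(Q)=\mathbb C[t]^{1\times2}Q$ be its row module. Since $P$ is primitive, its Smith form is $\diag(1,\det P)$, so $\cL(I)/\cL(P)\cong\mathbb C[t]/(\det P)$. The modules between $\cL(P)$ and $\cL(I)$ are therefore indexed by the monic divisors $h$ of $\det P$. The module $\cL_h$ has codimension $\deg h$, and $\cL_{h'}\subseteq\cL_h$ exactly when $h\mid h'$. If $Q$ is a polynomial right divisor of $P$ with $\det Q=h$, then $\cL(Q)=\cL_h$. Define
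\[
\delta(h)=\deg h-2\min\{\deg v: 0\neq v\in\cL_h\}.
\]
If $h'=(t-\lambda)h$ also divides $\det P$, then $(t-\lambda)\cL_h\subseteq\cL_{h'}\subseteq\cL_h$, and so $|\delta(h')-\delta(h)|=1$.

\emph{Step 1: a chain on which $\delta$ is small.} Put $Q_l=P_l\cdots P_1$, with $Q_0=I$, and define $h_l$ by $\cL_{h_l}=\cL(Q_l)+\cL(P)$. Let $\rho=\deg Q_l$. The module $\cL(Q_l)$ has codimension $2\rho$, and its nonzero elements have degree at least $\rho$. It contains $\cL(\phi P)$, and hence $\phi\cL_{h_l}$. Thus $\deg h_l\leq2\rho$, and nonzero elements of $\cL_{h_l}$ have degree at least $\rho-e$. This gives $\delta(h_l)\leq2e$.

We also have $h_0=1$, $h_r=\det P$, $h_{l-1}\mid h_l$ and $\deg h_l-\deg h_{l-1}\leq2w$. Refine this sequence to a chain $\mathcal H$ of divisors in which the degree rises by one at each step. Every member is within $w$ steps of some $h_l$. Hence
\begin{equation}
\delta(h)\leq w+2e\leq L\qquad\text{for all }h\in\mathcal H. \label{eq:small}
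\end{equation}

\emph{Step 2: lower bounds on $\delta$.} Let $f=\prod_j(t-j^2)^{x_j}$ with $0\leq x_j\leq2a_j$, and let $1\leq i<\mu$. By (\ref{eq:commute}), $\Lambda_fW_i^\pm$ is a right divisor of $P$. By (\ref{eq:rows}), its rows have degrees $\deg f+y_i^\pm/2-ib$ and $y_i^\pm/2+ib$. Therefore
\begin{equation}
\delta\big(fz^{y_i^\pm}\big)\geq|\deg f-2ib|. \label{eq:weight}
\end{equation}

Next let $y_i=y_i^-+2N_i+1$, the midpoint of $y_i^-$ and $y_i^+$. Put $\gamma=\gcd(f,g)$ and $v=(g/\gamma,\,-f/\gamma)$. The entries of $v$ are coprime, so there is a polynomial row $v'$ such that the matrix with rows $v,v'$ has determinant one. Let $Q$ have rows $v$ and $z^{2N_i+1}v'$. Then $\cL(Q)$ contains $z^{2N_i+1}\cL(I)$. The rows of $U_i^f-z^{2N_i+1}I$ are $\gamma v$ and $(g\gamma/f)v$, and $g\gamma/f$ is a polynomial. Hence $Q$ is a right divisor of $U_i^f$. It follows that $Q\Lambda_fW_i^-$ is a right divisor of $U_i^f\Lambda_fW_i^-=\Lambda_fW_i^+$, and so of $P$. Its determinant is $fz^{y_i}$, and its first row is
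\[
(f/\gamma)\,(g,\,-1)\,W_i^- .
\]
By (\ref{eq:rows}), this row has degree at most $\sum_j\max(x_j-a_j,0)+y_i^-/2+N_i$. We obtain
\begin{equation}
\delta\big(fz^{y_i}\big)\geq1+\sum_j\min(x_j,\,2a_j-x_j). \label{eq:corner}
\end{equation}

\emph{Step 3: reading off the partition.} Every exponent of $z$ from $0$ to $y_\mu^-$ occurs along $\mathcal H$. For each $i<\mu$, choose a member $fz^{y_i}$ of $\mathcal H$, and let $X_i=\{j:x_j>a_j\}$ for this $f$. These sets are nested. The chosen member lies between members with exponents $y_i^-$ and $y_i^+$, and $\deg f$ does not decrease along $\mathcal H$. So (\ref{eq:small}) and (\ref{eq:weight}) give $|\deg f-2ib|\leq L$. By (\ref{eq:small}) and (\ref{eq:corner}),
\[
\Big|\deg f-2\sum_{j\in X_i}a_j\Big|\leq\sum_j\min(x_j,\,2a_j-x_j)\leq L-1 .
\]
Thus $\sum_{j\in X_i}a_j$ differs from $ib$ by less than $L$. Both are multiples of $L$, so they are equal. With $X_0=\emptyset$ and $X_\mu=\{1,\ldots,k\}$, the sets $X_i\setminus X_{i-1}$ form a balanced partition.
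\end{proof}

The smallest case already shows both behaviours.

\begin{example}
\label{ex:seven}
Let $\mu=2$, $b=1$ and $z=t-9$. Then $n=7$ and
\[
P=\begin{bmatrix}g^2(z^3+g)&-g^2z^2\\ g^2z^2&z^4(z^3-g)\end{bmatrix}.
\]
The weights $(1,1)$ give $g=(t-1)(t-4)$, and
\[
P=\diag(t-4,z)^2\,(zI-F)(zI+E)(zI+F)\,\diag(t-1,z)^2,
\]
with $E=\left[\begin{smallmatrix}1&-1\\1&-1\end{smallmatrix}\right]$ and $F=\frac13\left[\begin{smallmatrix}40&-64\\25&-40\end{smallmatrix}\right]$. The single weight $a_1=2$ gives $g=(t-1)^2$. There is now no balanced partition, so by Proposition \ref{prop:no} with $L=1$, $P$ is not a product of monic linear factors.
\end{example}

\begin{theorem}
\label{thm:poly}
Fix $\varepsilon\in(0,1)$. Consider primitive monic $2\times2$ integer matrix polynomials $P$ of degree $n$ for which the roots of $\det P$ are given squares of positive integers. It is NP-hard to distinguish the following cases.
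\begin{description}
\item[(a)] $P$ is a product of monic linear factors over $\mathbb Q$.
\item[(b)] Every factorization $\phi P=P_r\cdots P_1$ as in Proposition \ref{prop:no} has $w+2e>n^{1-\varepsilon}$.
\end{description}
\end{theorem}
\begin{proof}
Given a unary instance of the partition problem, let $K=2\mu^2b$ and $L=K^{\lceil1/\varepsilon\rceil}$. Multiply $b$ and all the weights by $L$, which does not change the answer. Form $P$ with $t_0=n^{4n^2}$. By (\ref{eq:n}), $n\leq KL\leq L^{1+\varepsilon}$. Thus $n^{1-\varepsilon}\leq L$, and $P$ can be computed in polynomial time. Propositions \ref{prop:yes} and \ref{prop:no} give the two cases.
\end{proof}

\section{Cascade realization of systems with one field}
\label{sec:one}
We now transfer Theorem \ref{thm:poly} to quantum systems. The link is that the transfer function of a system with one field is, up to a scalar denominator, a $2\times2$ matrix polynomial in $s^2$. Part (ii) of the next lemma is a case of the frequency domain realizability condition of \cite{SP12}. We prove it in order to keep track of rationality.

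\begin{lemma}
\label{lem:dictionary}
\begin{description}
\item[(i)] If $G$ has one field and $n$ modes, and $d(s)=\det(sI-A)$, then $\Xi_G(s)=P(s^2)/d(s)$ for a real matrix polynomial $P$ of degree $n$ with leading coefficient $D$.
\item[(ii)] Let $P$ be a real, primitive, monic $2\times2$ matrix polynomial with $\det P=\prod_{j=1}^{2n}(t-\sigma_j^2)$, where $\sigma_j>0$. Let $d(s)=\prod_j(s+\sigma_j)$. Then $P(s^2)/d(s)$ is the transfer function of a stable $n$-mode system with $D=I$, whose matrix $A$ is nonderogatory with characteristic polynomial $d$. If $P$ and the $\sigma_j$ are rational, such a system with rational matrices can be computed in polynomial time.
\end{description}
\end{lemma}
\begin{proof}
Consider any $\Xi(s)=C(sI-A)^{-1}B+D$ of size two. Suppose that $\Theta$ is skew-symmetric with $A\Theta+\Theta A^\top+B\J B^\top=0$, and put $E=B\J D^\top+\Theta C^\top$. Substituting $B\J B^\top=(sI-A)\Theta-\Theta(sI+A^\top)$ gives
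\begin{equation}
\Xi(s)\J\,\Xi(-s)^\top=D\J D^\top+C(sI-A)^{-1}E+E^\top(sI+A^\top)^{-1}C^\top. \label{eq:JU}
\end{equation}
We also use $Y\J Y^\top=(\det Y)\J$, valid for all $2\times2$ matrices $Y$.

(i) Here $\Theta=\J_n$ gives $E=0$, so $\Xi_G(s)\J\,\Xi_G(-s)^\top=\J$. Hence $\Xi_G(s)=\det\Xi_G(s)\,\Xi_G(-s)$. By (\ref{eq:pr}) and (\ref{eq:dual}), $\det D=1$ and $A-BD^{-1}C=-\J_nA^\top\J_n^{-1}$. Therefore
\[
\det\Xi_G(s)=\frac{\det(sI-A+BD^{-1}C)}{d(s)}=\frac{d(-s)}{d(s)} .
\]
So the matrix polynomial $d(s)\Xi_G(s)$ is even. Its degree is $2n$ and its leading coefficient is $D$.

(ii) Put $\Xi(s)=P(s^2)/d(s)$. Since $\det P(s^2)=d(s)d(-s)$, we have $\Xi(s)\J\,\Xi(-s)^\top=\J$ and $\det\Xi(s)=d(-s)/d(s)$. By primitivity, $d$ is the least common denominator of the entries of $\Xi$, and hence also of all its minors. In a minimal realization $(A,B,C,I)$, the minimal and characteristic polynomials of $A$ are thus both equal to $d$.

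Let $\Theta$ be the unique solution of the Lyapunov equation above. It is skew-symmetric. The last two terms of (\ref{eq:JU}) sum to zero and have their poles in opposite half-planes, so each vanishes. Observability gives $E=0$, that is, $B=\Theta C^\top\J$. The range of $\Theta$ then contains that of $B$, and it is $A$-invariant by the Lyapunov equation. Controllability shows that $\Theta$ is invertible. Choose $T$ with $T\Theta T^\top=\J_n$. Then $(TAT^{-1},TB,CT^{-1},I)$ satisfies (\ref{eq:pr}). For rational data, the minimal realization and $\Theta$ are found by Gaussian elimination over $\mathbb Q$, and $T$ by its skew-symmetric version with $2\times2$ pivots. All of this takes polynomial time.
\end{proof}

\begin{theorem}
\label{thm:one-field}
Consider stable systems $G=(A,B,C,I)$ with one field, $n$ modes and rational matrices, where $A$ is nonderogatory with negative integer eigenvalues. For each fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\kappa(G)=1$ from $\kappa(G)>n^{1-\varepsilon}$. On this class, it is NP-complete to decide whether $\Xi_G$ has a stable pure cascade realization, or equivalently whether $A$ has a symplectic Schur decomposition.
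\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:dictionary}(ii) to a polynomial $P$ from Theorem \ref{thm:poly} to obtain $G$. In case (a), each linear factor is primitive and its determinant divides $\det P$. Lemma \ref{lem:dictionary}(ii) turns it into a stable one-mode system. The denominators of these systems multiply to $d$, so $\kappa(G)=1$.

In case (b), take a cascade realization of type $(w,e)$. By Lemma \ref{lem:dictionary}(i), its stages have transfer functions $P_l(s^2)/d_l(s)$, where $\deg P_l\leq w$ and the leading coefficients are invertible. Then
\[
P_r(s^2)\cdots P_1(s^2)=\frac{d_r(s)\cdots d_1(s)}{d(s)}\,P(s^2).
\]
The scalar on the right is even, and it has no poles because $P$ is primitive. It therefore equals $\phi(s^2)$ for a polynomial $\phi$ of degree $e$, and $w+2e>n^{1-\varepsilon}$ follows. The last assertion is a consequence of Lemma \ref{lem:chain}(iii) and Remark \ref{rem:NP}.
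\end{proof}

Whether $\kappa(G)=1$ depends on $A$ alone. Adding uncoupled fields thus shows that the decision problem is NP-hard for every fixed $m\geq1$. Example \ref{ex:seven} gives a stable seven-mode system of each kind.

\begin{remark}
The large pole $-\sqrt{t_0}$ is not the source of the difficulty. For a given balanced partition, the Wronskians in Proposition \ref{prop:yes} have fewer than $n^3$ roots in total. One may therefore try $t_0=\sigma^2$ for all integers $k<\sigma\leq k+n^3$. This gives a polynomial time Turing reduction in which all poles are integers of modulus at most $2n^3$.
\end{remark}

\section{Cascade realization of systems with many fields}
\label{sec:many}
When the number of fields may grow, we obtain a gap of linear size, and also hardness inside the generic set of \cite{NGP16}. Both results use the following construction. In this section all positions are listed before all momenta, for the modes and for the fields. This permutation replaces $\J_n$ by $\K_n=\J\otimes I_n$.

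Let $M$ be an invertible rational $n\times n$ matrix whose indices are partitioned into ordered lists. Call an index set \emph{closed} if it meets every list in an initial segment. Let $\Delta$ be the Jordan matrix that acts on the $j$th list as one upper triangular block with eigenvalue $j$. Define $G(M)$ by
\[
A=\begin{bmatrix}-I&\Delta M^{-1}\\-M\Delta&-I\end{bmatrix},\quad B=\begin{bmatrix}I_{2n}&A\K_n\end{bmatrix},\quad C=\K_{2n}B^\top\K_n,\quad D=I .
\]
Since $B\K_{2n}B^\top=-\K_nA^\top-A\K_n$, these matrices satisfy (\ref{eq:pr}) with $m=2n$. Call an ordering of the indices \emph{regular} if each of its initial segments $X$ is closed and has $M[X]$ invertible.

\begin{lemma}
\label{lem:embed}
The system $G(M)$ is stable, and $A$ is nonderogatory with eigenvalues $-1\pm\imath j$, where $j$ runs over the lists.
\begin{description}
\item[(i)] The real $A$-invariant subspaces are $\cV_X=\{(q,Mp):q,p\in\R^X\}$ for closed $X$, and $\nu(\cV_X)=2\dim\ker M[X]$. Hence $\kappa(G(M))=1$ if and only if a regular ordering exists.
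\item[(ii)] If a regular ordering has $\|M[X]^{-1}\|\leq\gamma$ on all its initial segments, then there is a pure cascade $(SAS^{-1},SB,CS^{-1},I)$ with $S$ symplectic and $\|S\|\leq\sqrt n\,(1+\gamma\|M\|)$.
\item[(iii)] For every stable pure cascade realization $(\hat A,\hat B,\hat C,I)$, some regular ordering has $\|M[X]^{-1}\|\leq\|M^{-1}\|\,\|\hat B\|^2$ on all its initial segments.
\end{description}
\end{lemma}
\begin{proof}
Write a state as $(q,Mp)$. On the complex vector $q+\imath p$, the matrix $A$ acts as $F=-I-\imath\Delta$. The spectrum of $F$ is disjoint from its conjugate, which gives the opening assertions. By Hermite interpolation, it also follows that $\imath I$ is a real polynomial in $F$. The real invariant subspaces are therefore the complex $\Delta$-invariant subspaces, and these are the spaces $\mathbb C^X$ with $X$ closed. The Gram matrix of $\omega$ on $\cV_X$ is $\left[\begin{smallmatrix}0&M[X]\\-M[X]^\top&0\end{smallmatrix}\right]$. Together with Lemma \ref{lem:chain}(iii), this proves (i).

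For invertible $M[X]$, let $K_X$ be $M[X]^{-1}$ padded with zeros to size $n$, and put $K_\emptyset=0$. To prove (ii), relabel so that the initial segments are $X_l=\{1,\ldots,l\}$. Write $M=LU$ with $L$ unit lower triangular and $U$ upper triangular. The $l$th column of $L$ is that of $MK_{X_l}$, and the $l$th row of $L^{-1}$ is that of $I-MK_{X_{l-1}}$. So the symplectic matrix $T=\diag((L^{-1})^\top,L)$ has norm at most $\sqrt n\,(1+\gamma\|M\|)$. It maps the coordinate subspace of the first $l$ modes onto $\cV_{X_l}$. Take $S$ to be $T^{-1}$ followed by the reversal of the modes.

For (iii), take $S$ from Lemma \ref{lem:chain}(ii). The preimages under $S$ of the coordinate subspaces of the last $l$ modes are the spaces $\cV_X$ of a regular ordering. The $\omega$-orthogonal projection onto such a $\cV_X$ is $\diag((MK_X)^\top,MK_X)$. It also equals $S^{-1}\Pi S$ for a coordinate projection $\Pi$. Hence $\|K_X\|\leq\|M^{-1}\|\,\|S\|^2$. Finally, $\|S\|\leq\|SB\|=\|\hat B\|$, because $B$ contains an identity block.
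\end{proof}

For the linear gap we use H\aa stad's theorem \cite{Has01}. For every fixed $\eta\in(0,1/8)$, and for formulas in conjunctive normal form with exactly three literals per clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $1/8-\eta$ of the clauses.

\begin{theorem}
\label{thm:linear}
For stable systems $G=(A,B,C,I)$ with $n$ modes, $2n$ fields and rational matrices, it is NP-hard to distinguish $\kappa(G)=1$ from $\kappa(G)>n/21$.
\end{theorem}
\begin{proof}
Take a formula with $k$ clauses. Give clause $i$ five indices: one for each of its three literal occurrences, and two more, $c_i$ and $c_i'$. Thus $n=5k$. Let $\xi_i\in\{\pm1\}^3$ have entry $1$ at each unnegated literal of the clause and $-1$ at each negated one, and let $\rho_i$ be the number of negated literals. Let $M$ be block diagonal, with blocks
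\[
\begin{bmatrix}I_3&\one&0\\-\xi_i^\top&\rho_i&1\\0&1&0\end{bmatrix}.
\]
If $Y$ is a set of occurrences in clause $i$, then $\det M[Y]=1$ and $\det M[Y\cup\{c_i,c_i'\}]=-1$. In particular, $M$ is invertible. Furthermore, counting within the clause,
\begin{equation}
\det M[Y\cup\{c_i\}]=\#\{\text{unnegated in }Y\}+\#\{\text{negated not in }Y\}. \label{eq:clause}
\end{equation}
For each variable, form a list of its negated occurrences followed by its unnegated ones. The last list is $c_1,\ldots,c_k,c_1',\ldots,c_k'$.

Given a satisfying assignment, take first the lists of the true variables, then the last list, and then the remaining lists. Whenever $c_i$ has been taken and $c_i'$ has not, (\ref{eq:clause}) counts the true literals of clause $i$ and is nonzero. The ordering is regular, so $\kappa(G(M))=1$.

Now suppose that every assignment violates at least $0.12k$ clauses, which is the case $\eta=1/200$. A maximal chain of closed sets adds one index at a time. It therefore has a member $X$ that contains every $c_i$ and no $c_i'$. Declare a variable true if $X$ contains one of its unnegated occurrences. If a negated occurrence lies outside $X$, its variable is false, since $X$ is closed. So (\ref{eq:clause}) vanishes for each violated clause, where $Y$ is the set of its occurrences in $X$. Lemmas \ref{lem:chain}(i) and \ref{lem:embed}(i) give $\kappa(G(M))\geq0.24k=0.048n>n/21$.
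\end{proof}

In the second case, every stable cascade has a stage with more than $n/21$ modes. A pure cascade, even with unstable stages, needs more than $n/42-1/2$ extra modes.

The systems above have repeated poles. To obtain simple poles we let every list be a single index, so that all sets are closed. A regular ordering is then one that makes all leading principal minors of $M$ nonzero. These are exactly the orderings of the pole pairs that pass the rank test in \cite[Section 4]{NGP16}. The proof of the next lemma is in the appendix.

\begin{lemma}
\label{lem:order}
There is an absolute integer constant $c_0$ such that, for invertible integer $n\times n$ matrices with $\|M\|,\|M^{-1}\|\leq n^{c_0}$, it is NP-hard to distinguish the following cases.
\begin{description}
\item[(a)] Some ordering of the indices has $M[X]$ invertible and $\|M[X]^{-1}\|\leq n^{c_0}$ on all its initial segments $X$.
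\item[(b)] Every ordering has an initial segment $X$ with $M[X]$ singular.
\end{description}
\end{lemma}

\begin{theorem}
\label{thm:generic}
Consider stable systems $G=(A,B,C,I)$ with $n$ modes, $2n$ fields, rational matrices and the simple poles $-1\pm\imath j$, $j=1,\ldots,n$.
\begin{description}
\item[(i)] It is NP-complete to decide whether $\Xi_G$ has a stable pure cascade realization.
\item[(ii)] There is a constant $c$ such that the following holds for each fixed integer $r\geq1$. Restrict to systems with $\|A\|,\|B\|,\|C\|\leq n^c$ for which all $n!$ orderings of the pole pairs yield a pure cascade. It is NP-hard to distinguish those having a stable pure cascade with $\|\hat A\|,\|\hat B\|,\|\hat C\|\leq n^c$ from those for which every stable pure cascade has $\|\hat B\|\geq2^{n^r}$.
\end{description}
\end{theorem}
\begin{proof}
Part (i) follows from Lemmas \ref{lem:order} and \ref{lem:embed}(i) and Remark \ref{rem:NP}.

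For (ii), take $M$ from Lemma \ref{lem:order}, put $\eta=n^{-c_0}2^{-2n^r-1}$, and use the system $G(M')$ with $M'=M+\eta I$. A rational eigenvalue of an integer matrix is an integer. So every $M'[X]$ is invertible, and every ordering is regular. Since $\eta n^{c_0}\leq1/2$, the norm bounds of Lemma \ref{lem:order} hold for $M'$ with $2n^{c_0}$ in place of $n^{c_0}$. The matrices of $G(M')$ thus have norms bounded by a polynomial that does not depend on $r$. In case (a), Lemma \ref{lem:embed}(ii) gives a pure cascade with the same property. In case (b), every ordering has an initial segment $X$ for which $\eta$ is an eigenvalue of $M'[X]$. Lemma \ref{lem:embed}(iii) then gives $\eta^{-1}\leq2n^{c_0}\|\hat B\|^2$, that is, $\|\hat B\|\geq2^{n^r}$.
\end{proof}

The matrices $A$ in part (ii) belong to the open dense set of \cite{NGP16}, and the construction given there succeeds on them with any ordering. What is hard is to find out whether any of its outputs has couplings of reasonable size.

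\section{Conclusion}
\label{sec:conclu}
We have shown three limits on improving the generic cascade theorem of \cite{NGP16}, assuming ${\rm P}\neq{\rm NP}$. There is no polynomial time exact criterion for a stable pure cascade, already for one field. The least stage size of a stable cascade cannot be approximated in polynomial time within a factor $n^{1-\varepsilon}$ for one field, or $n/21$ for $2n$ fields. For $2n$ fields, the least coupling strength of a stable pure cascade cannot be approximated within an exponential factor, even inside the generic set. These are worst-case statements. The one-field instances have repeated poles, while the instances with simple poles have many fields. We have not determined the complexity for simple poles and a fixed number of fields.

\appendix
\section*{Proof of Lemma \ref{lem:order}}

Deciding whether a directed graph has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ is NP-complete \cite{FHW80}. Add a new vertex $a$ with arcs $t_1\to a\to s_2$. This shows that it is NP-complete to decide, for distinct vertices $o,a,b$, whether some simple path from $o$ to $b$ passes through $a$. We may assume that there are no loops and that no arc enters $o$. A \emph{path} will mean a simple path from $o$, possibly empty, identified with its set of arcs.

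Let $E$ be the arc set and $k=|E|\geq1$. Writing $[\,\cdot\,]$ for the indicator of a condition, define a $k\times k$ matrix $H$ and vectors $u,v$ by
\[
H_{\alpha\beta}=[{\rm head}(\alpha)={\rm tail}(\beta)]+[{\rm tail}(\beta)=o],
\]
\[
u_\alpha=[{\rm head}(\alpha)=b],\qquad v_\beta=[{\rm tail}(\beta)=a].
\]
The entries of $H$ are $0$ or $1$. Let $E'$ and $E''$ be copies of $E$, let $\theta=3k^3$, and put $n=3k+2$. On the indices $E,E',E'',\zeta_1,\zeta_2$, define
\[
M=\begin{bmatrix}
H&\theta I-u\one^\top&0&u&0\\
0&I-\one\one^\top&I&\one&0\\
I-\one v^\top&0&I-\one\one^\top&0&-\one\\
v^\top&0&\one^\top&0&1\\
0&-\one^\top&0&1&0
\end{bmatrix}.
\]
The Schur complement of the block on $\{\zeta_1,\zeta_2\}$ is
\[
N=\begin{bmatrix}H&\theta I&0\\0&I&I\\I&0&I\end{bmatrix}.
\]

\emph{Paths.} Let $X$ be a path with vertices $o=o_0,o_1,\ldots,o_l$, and number its arcs in order. Then $H[X]_{ij}=[j=i+1]+[j=1]$. For $l\geq1$, the solution of $H[X]x=y$ is $x_1=y_l$ and $x_{i+1}=y_i-y_l$. Thus $H[X]$ is invertible, and $\|H[X]^{-1}\|\leq k$. The same formula computes the Schur complement of $H[X]$ in $M[X\cup\{\zeta_1\}]$. It is $1$ if $X$ passes through $a$ and ends at $b$, and $0$ otherwise.

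Now let $\beta\notin X$ be an arc. If its head lies on the path, then $H[X\cup\{\beta\}]$ has two equal rows. If its tail is one of $o_0,\ldots,o_{l-1}$, there are two equal columns. If its tail is off the path, there is a zero column. So $H[X\cup\{\beta\}]$ is invertible only if $\beta$ extends the path.

\emph{Negative instances.} Suppose that an ordering has $M[X]$ invertible on all its initial segments. By induction, the indices that precede the first index outside $E$ form a path $X$. Adjoining $\zeta_2$ or an index of $E'$ to $X$ creates a zero row, and adjoining an index of $E''$ creates a zero column. The next index is therefore $\zeta_1$, and so $X$ passes through $a$ and ends at $b$. Hence negative instances fall under case (b).

\emph{Norm bounds.} By the block inversion formula, if a matrix, the inverse of a principal block and the inverse of its Schur complement all have polynomially bounded norm, then so does the inverse of the matrix. We apply this at most three times in succession, so the exponents are absolute constants.

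Let $T,F\subseteq E$ be such that $T\setminus F$ is a path, and let $F''\subseteq E''$ be the copy of $F$. We claim that
\begin{equation}
M[T\cup E'\cup F''\cup\{\zeta_1,\zeta_2\}]\ \text{ has an inverse of norm } n^{O(1)}. \label{eq:unlock}
\end{equation}
Eliminating $\zeta_1,\zeta_2$ leaves $N[T\cup E'\cup F'']$. Its block on $E'\cup F''$ is unit triangular, with an inverse of norm at most $2$. Eliminating that block leaves $H[T]$ with $\theta$ added to the diagonal entries in $T\cap F$. Finally, eliminate $H[T\setminus F]$. What remains is $\theta I+R$ with $\|R\|\leq k+k^3$, whose inverse has norm at most $1$. This proves (\ref{eq:unlock}). The case $T=F=E$ shows that $M$ is always invertible, with $\|M^{-1}\|\leq n^{O(1)}$. The bound on $\|M\|$ is clear.

\emph{Positive instances.} Let $X$ be a path through $a$ that ends at $b$. Order the indices as follows:
\begin{enumerate}
\item the arcs of $X$ along the path, and then $\zeta_1$;
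\item $\zeta_2$, and then $E'$;
\item the copies in $E''$ of the arcs of $X$ in reverse order, and then the rest of $E''$;
\item the rest of $E$.
\end{enumerate}
Initial segments ending in the first group were treated in the discussion of paths. In the second group, eliminating $\zeta_1,\zeta_2$ leaves a block triangular matrix with diagonal blocks $H[X]$ and $I$. In the third group, (\ref{eq:unlock}) applies with $T=X$, since $X\setminus F$ is an initial part of $X$. In the fourth it applies with $F=E$. All the inverses have norm $n^{O(1)}$, which is case (a). \hfill$\Box$

\end{document}
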